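\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Limits of Geographic Spine Optimization for Overlapping Off-Spine Entities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The 2020 Census Disclosure Avoidance System measures counts on a hierarchy called the geographic spine. It improves accuracy for overlapping categories of off-spine entities, such as places and school districts, by putting their intersections on the spine. This paper bounds what any other spine, or any $s$ spines sharing the privacy-loss budget, could gain in off-spine entity distance or least squares variance. Fix $s$ and the number $t$ of categories. When every combination of entities occurs, we determine the whole Pareto frontier up to a constant factor. It corresponds to the completion times of nonpreemptive schedules of $t$ jobs on $s$ machines, and intersections attain it. For categories with $m$ entities each, the optimal average variance has order $m^{\lceil t/s\rceil-1}$. The proof also gives the order of the smallest $s$-fold additive basis of the $0/1$ vectors of weight $t$, extending a result of Zhelezov for $s=2$ and $t=3$. On general geographies with $n$ nonempty intersections, subtraction can improve on sums of intersections. With two spines and $t\geq3$, the largest saving in total distance is a factor $(\log n)^{t-2+o(1)}$. With $s\geq4$ spines and $2s+1$ categories, the saving in variance can exceed every power of $\log n$.
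\end{abstract}

\maketitle

\section{Introduction}

The Disclosure Avoidance System (DAS) of the 2020 Census adds independent noise to the counts of a nested family of regions \cite{abowd}. The family is called a \textit{spine}, its members are \textit{geounits}, and its smallest members are \textit{blocks}. Many regions of legal interest are not geounits. The count of such an \textit{off-spine entity} (OSE) has to be assembled from several noisy measurements.

Cumings-Menon et al.\ \cite{spines} describe how the spine was redesigned for this reason. They define the \textit{off-spine entity distance} (OSED) of an entity as the least number of geounits from which it can be built by addition and subtraction. Their target OSEs come in a few \textit{categories}, each of which partitions the blocks. In production, new geounits were formed by intersecting entities from the different categories. They also give a greedy heuristic for lowering OSED, and remark that finding the best spine seems hard when the entities overlap. They give no lower bound on the OSED or variance of the best spine.

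There is a good deal of room in which to look for something better. A spine could be much deeper, its geounits could ignore the entity boundaries, and each geounit could have its own share of the privacy-loss budget (PLB). One could also measure several spines. The case of two is especially natural, because the incidence matrix of two nested families is still totally unimodular \cite{edmonds}, which permits consistent rounding to integers. This paper asks how much all of these options can gain together.

\subsection{Contributions}

We allow $s$ arbitrary spines and $t$ categories, with $s$ and $t$ fixed. Accuracy is measured by OSED, or by the variance of the weighted least squares (WLS) estimator under Gaussian or Laplace noise. These are the two criteria analyzed in \cite{spines}. We do not analyze the nonlinear post-processing of the DAS.

Our main result concerns \textit{fully crossed} geographies, in which any choice of one entity per category has a nonempty intersection. These are the worst geographies for given category sizes. Regard a category with $m_j$ entities as a job of length $\log m_j$, and each spine as a machine. Theorem \ref{schedule} shows that, up to constant factors, the optimal vectors of total errors of the categories are the exponentials of the completion times of nonpreemptive schedules. In particular, nothing is gained by dividing a category among several spines, even though the WLS estimator combines all of them with arbitrary signed weights. With $m$ entities per category, the best average variance has order $m^{\lceil t/s\rceil-1}$.

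We then turn to arbitrary geographies with $n$ nonempty intersections. Here the benchmark is the best way to write each entity as a sum of intersections, without subtraction. With one spine, an elementary argument shows that the benchmark is optimal up to a constant. With two spines and $t\geq3$, Theorems \ref{general} and \ref{examples} show that total OSED can be smaller than the benchmark by a factor of order $(\log n/\log\log n)^{t-2}$, and never by more than order $(\log n)^{t-2}$. For total variance, the largest factor lies between the same lower bound and order $(\log n)^t$. With $s\geq4$ spines and $t=2s+1$, no power of $\log n$ bounds the saving in variance.

Earlier analyses of census geography mostly take the hierarchy as given. Cohen et al.\ \cite{cohen} express the variance of a district, under a simplified top-down estimator, in terms of how it fragments a fixed tree. Least squares estimation on a fixed tree is developed in \cite{hay,ghazi}. Our lower bounds hold over all choices of the trees.

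The closest mathematical work concerns additive bases. Zhelezov \cite[Lemma 4]{zhelezov} proved that $|B|=\Omega(d^2)$ whenever $B+B$ contains all $0/1$ vectors of weight three in $\mathbb{F}_3^d$. For weight $t$ and $s$ summands, counting gives only $\Omega(d^{t/s})$. Corollary \ref{sphere} gives the correct order $d^{\lceil t/s\rceil}$ for all $s$ and $t$, over every field. We know of no earlier proof of this. Bukh, van Hintum and Keevash \cite{bhk} and Xu \cite{xu} study the exact size of related bases for vectors of weight two. The former also show that allowing negative integers shrinks a two-fold basis of a set of natural numbers by at most a logarithmic factor, and that this is tight. Our results on two spines are an analogue for sparse vectors.

\subsection{Paper Outline}

Section \ref{model} defines the model, and Section \ref{sketches} shows that an accurate spine can be summarized by a few of its geounits. Section \ref{frontier} determines the frontier for fully crossed geographies. Section \ref{subtraction} treats arbitrary geographies. Section \ref{settings} relates the results to the 2020 settings and lists what remains open.

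\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and use $|A|$ for the size of a set, or the number of cells of a partition. Vectors are bold, $\bs e_a$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean norm. A vertex of a rooted tree counts as its own ancestor. Constants hidden by $O$, $\Omega$ and $\Theta$ depend only on $s$ and $t$.

\section{Measurements on Several Spines}\label{model}

\subsection{Geographies and Designs}

A \textit{geography} is a finite set of blocks together with $t$ partitions of it, the categories. Category $j$ has $m_j\geq2$ nonempty OSEs, and $a_j(x)\in[m_j]$ is the label of the one containing block $x$. OSEs of different categories are treated as distinct.

For nonempty $J\subseteq[t]$, let $\bs\phi_J(x)$ be the concatenation of the vectors $\bs e_{a_j(x)}\in\rr^{m_j}$ for $j\in J$. Let $n(J)$ be the number of values that $\bs\phi_J$ takes. We drop $J$ when $J=[t]$. Thus $n$ is the number of \textit{pieces}, the nonempty intersections of one OSE from each category. The geography is fully crossed if $n=\prod_jm_j$.

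\begin{definition}
A spine is a rooted tree whose leaves are the blocks. Each vertex is a geounit, and contains the blocks below it. A design consists of $s$ spines and a PLB proportion $\gamma_u\geq0$ for each non-root geounit $u$, such that $\sum_{u\ni x}\gamma_u\leq1$ for every block $x$. The sum runs over all $s$ spines, whose geounits are treated as distinct.
\end{definition}

There is no restriction on depth, fanout or contiguity. The population of each geounit with $\gamma_u>0$ is measured with independent noise. The noise is either Gaussian with variance $1/(\rho\gamma_u)$, or Laplace with scale $2/(\epsilon\gamma_u)$. This is the calibration of \cite{spines}. When one record is replaced, it gives $\rho$-zero-concentrated differential privacy \cite{bun} or $\epsilon$-differential privacy \cite{dwork}, respectively.

We express variances in units of $1/\rho$ or $8/\epsilon^2$. The noise variance is then $\gamma_u^{-p}$, with $p=1$ for Gaussian noise and $p=2$ for Laplace noise. All results hold for both values of $p$. The population of the root is known exactly, as state populations are in the DAS.

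\subsection{Variance and Off-Spine Entity Distance}

A \textit{representation} of category $j$ assigns a vector $\bs g_{u,j}\in\rr^{m_j}$ to each geounit so that
\begin{equation}\label{rep}
\sum_{u\ni x}\bs g_{u,j}=\bs e_{a_j(x)}\qquad\text{for every block }x.
\end{equation}
These are exactly the weights of the linear unbiased estimators of the $m_j$ entity counts. By the Gauss--Markov theorem, the total variance of category $j$ under the WLS estimator, that is, under the matrix mechanism \cite{li}, is
\[
V_j=\min\sum_{u\text{ not a root}}\|\bs g_{u,j}\|^2/\gamma_u^p,
\]
where the minimum is over representations. We set $0/0=0$ and allow the value $\infty$. The total OSED of category $j$ is
\[
D_j=\min\sum_u\|\bs g_{u,j}\|_1,
\]
where the minimum is over integer representations. We write $V_J=\sum_{j\in J}V_j$ and $D_J=\sum_{j\in J}D_j$, and again drop $J$ when $J=[t]$.

\begin{example}\label{cube}
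Let the blocks be the points of $[m]^3$, with one category per coordinate, and let $s=2$. The first spine can group blocks by coordinates $1$ and $3$, and the second by coordinate $2$. This gives $V,D=O(m^2)$. The design looks wasteful, since two partitions with about $m^{3/2}$ cells each already suffice to identify every block. Theorem \ref{schedule} shows that $m^2$ is nevertheless the optimal order.
\end{example}

\section{Summarizing a Spine by a Few Geounits}\label{sketches}

A WLS estimator may put a small weight on every geounit of a very deep spine. We first replace it by an approximate representation that uses few geounits. The lower bounds use the depth and the PLB allocation only through this step.

\begin{definition}
A sketch of $J\subseteq[t]$ consists of a set $M_i$ of non-root geounits of each spine $i$, called marked, and a vector $\bs f(u)$ for each marked geounit and each root. Its size is $\sum_i|M_i|$. Let $\pi_i(x)$ be the lowest ancestor of block $x$ in spine $i$ that is marked or is the root. The sketch has error $\eta$ if
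\[
\Big\|\bs\phi_J(x)-\sum_{i=1}^s\bs f(\pi_i(x))\Big\|\leq\eta\qquad\text{for every block }x.
\]
\end{definition}

\begin{lemma}\label{mark}
For any design and nonempty $J\subseteq[t]$, the following hold.
\begin{enumerate}
\item There is a sketch of $J$ with error $0$ and size at most $D_J$.
\item For each $r>0$, there is a sketch of $J$ with error $sr$ and size at most $V_J/r^2$.
\item Every sketch of $J$ with error less than $1/\sqrt2$ has size at least one.
\end{enumerate}
\end{lemma}

\begin{proof}
Given representations of the categories in $J$, let $\bs g_u$ be the concatenation of the $\bs g_{u,j}$. Let $\bs f(u)$ be the sum of $\bs g_w$ over the ancestors $w$ of $u$. By (\ref{rep}), the values of $\bs f$ at the $s$ leaves corresponding to $x$ sum to $\bs\phi_J(x)$. For the first claim, take optimal integer representations and mark the non-root geounits with $\bs g_u\neq\bs0$.

For the second claim we may assume $V_J<\infty$. Take representations attaining $V_J$. Visit the non-root geounits of each spine, children before parents. Mark $u$ if there is a downward path $P_u$ from $u$ to a leaf, including both ends, that has no marked vertex so far and satisfies $\|\sum_{w\in P_u}\bs g_w\|>r$.

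The paths of distinct marked geounits are disjoint. Indeed, if $P_u$ and $P_v$ met, then the lower of $u$ and $v$ would lie on the path of the higher, although it was marked earlier. The PLB proportions on a path sum to at most one, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
r^2<\Big\|\sum_{w\in P_u}\bs g_w\Big\|^2\leq\sum_{w\in P_u}\|\bs g_w\|^2/\gamma_w\leq\sum_{w\in P_u}\|\bs g_w\|^2/\gamma_w^p.
\end{equation}
Summing over the marked geounits bounds the size by $V_J/r^2$.

Now suppose $\pi_i(x)$ is not the leaf $x$, and let $u$ be its child on the way to $x$. The path from $u$ to $x$ has no marks. Since $u$ was left unmarked, the sum of the $\bs g_w$ on this path has norm at most $r$. Each spine therefore contributes at most $r$ to the error.

For the third claim, a sketch of size zero approximates every $\bs\phi_J(x)$ by the same vector. Since $m_j\geq2$, two of these vectors are at distance at least $\sqrt2$.
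\end{proof}

\section{The Pareto Frontier for Fully Crossed Categories}\label{frontier}

A \textit{schedule} is an ordering $\preceq$ of the categories together with an assignment $\sigma:[t]\to[s]$ of categories to spines. For each category $k$, let
\[
J(k)=\{j\preceq k:\sigma(j)=\sigma(k)\},\qquad T_k=\prod_{j\in J(k)}m_j.
\]
If each machine runs its jobs in order and job $j$ takes time $\log m_j$, then job $k$ finishes at time $\log T_k$.

\subsection{Extracting a Schedule}

In a general representation, no single spine need be responsible for a given category. The next lemma finds a schedule anyway. Its proof randomly discards cells of one spine at a time, and uses a dimension count to decide which spine can afford the loss. The combination of sampling with a dimension or entropy count is in the spirit of Katz and Trevisan's bound for locally decodable codes \cite{kt}. Dimension counts for additive bases appear in \cite{zhelezov,bhk}.

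\begin{lemma}\label{sieve}
Let $X=[m_1]\times\dots\times[m_t]$. For $i\in[s]$ and $j\in[t]$, let $\mathcal P_{i,j}$ be a partition of $X$, with $\mathcal P_{i,j+1}$ refining $\mathcal P_{i,j}$ for $j<t$. Let $\bs f_{i,j}:X\to\rr^{m_j}$ be constant on the cells of $\mathcal P_{i,j}$, and suppose that
\begin{equation}\label{approx}
\Big\|\bs e_{x_j}-\sum_{i=1}^s\bs f_{i,j}(x)\Big\|\leq\frac12\qquad\text{for all }x\in X,\ j\in[t].
\end{equation}
Then there is a map $\sigma:[t]\to[s]$ such that, for every $k\in[t]$,
\[
|\mathcal P_{\sigma(k),k}|\geq(3s)^{-k}\prod_{j\leq k:\ \sigma(j)=\sigma(k)}m_j.
\]
The same holds over any field if (\ref{approx}) is replaced by the equality $\bs e_{x_j}=\sum_i\bs f_{i,j}(x)$.
\end{lemma}

\begin{proof}
Declare each cell of each $\mathcal P_{i,j}$ \textit{open} with probability $1/m_j$. The choices are independent over $i$, $j$ and the cells, even when one set is a cell of several partitions.

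We choose the values of $\sigma$ one at a time, and they will not depend on the random choices. Once $\sigma(1),\dots,\sigma(k)$ are fixed, call $x\in X$ \textit{$k$-alive} if its cell in $\mathcal P_{\sigma(j),j}$ is open for every $j\leq k$. For $z\in\prod_{j>k}[m_j]$, let $E_k(z)$ be the event that some $k$-alive point has $(x_{k+1},\dots,x_t)=z$. Let $\alpha_k$ be the average over $z$ of the probability of $E_k(z)$. Every point is $0$-alive, so $\alpha_0=1$. We show that $\sigma(k)$ can be chosen so that
\begin{equation}\label{step}
\alpha_k\geq\alpha_{k-1}/(3s).
\end{equation}

Fix $z\in\prod_{j>k}[m_j]$, and condition on the states of the cells of all $\mathcal P_{i,j}$ with $j<k$. Let $L$ be the set of $a\in[m_k]$ for which $E_{k-1}(a,z)$ occurs. For each $a\in L$, choose a $(k-1)$-alive point $x^a$ whose last coordinates are $(a,z)$. Let $\nu_i\leq m_k$ be the number of cells of $\mathcal P_{i,k}$ that contain one of these points.

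The vectors $\bs f_{i,k}(x^a)$, for $i\in[s]$ and $a\in L$, span a subspace $W$ of dimension at most $\sum_i\nu_i$. By (\ref{approx}), each $\bs e_a$ with $a\in L$ lies within distance $1/2$ of $W$. Its orthogonal projection onto $W$ thus has squared length at least $3/4$. Taking the trace of the projection gives
\[
\sum_i\nu_i\geq\dim W\geq\tfrac34|L|.
\]
In the exact version over a field, $W$ contains these $\bs e_a$, so the same inequality holds.

If we set $\sigma(k)=i$, then $E_k(z)$ occurs as soon as one of these $\nu_i$ cells is open. The conditional probability of this is
\[
1-(1-1/m_k)^{\nu_i}\geq1-e^{-\nu_i/m_k}\geq\frac{\nu_i}{2m_k}.
\]
The sum of these bounds over $i$ is at least $|L|/(3m_k)$. Averaged over $z$ and the conditioning, $|L|/m_k$ equals $\alpha_{k-1}$. Hence the $s$ candidate values of $\alpha_k$ sum to at least $\alpha_{k-1}/3$, and one of them satisfies (\ref{step}).

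Finally, fix $k$ and put $i=\sigma(k)$. A cell of $\mathcal P_{i,k}$ lies inside a single cell of $\mathcal P_{i,j}$ for each $j\leq k$. It can contain a $k$-alive point only if that cell is open for every $j\leq k$ with $\sigma(j)=i$. A union bound gives
\[
(3s)^{-k}\leq\alpha_k\leq\textup{P}(\text{some point is $k$-alive})\leq|\mathcal P_{i,k}|\prod_{j\leq k:\ \sigma(j)=i}\frac1{m_j}.\qedhere
\]
\end{proof}

\subsection{Matching Bounds}

\begin{theorem}\label{schedule}
Consider designs with $s$ spines for a geography with $t$ categories.
\begin{enumerate}
\item For every schedule there is a design such that, for all $k\in[t]$,
\[
D_k\leq n(J(k))\leq T_k\qquad\text{and}\qquad V_k\leq(t+1)^p\,n(J(k))\leq(t+1)^p\,T_k.
\]
\item If the geography is fully crossed, then for every design there is a schedule such that, for all $k\in[t]$,
\[
\min\{V_k,D_k\}\geq\frac{T_k}{8s^2t\,(3s)^t}.
\]
\end{enumerate}
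\end{theorem}

\begin{proof}
For the first claim, give spine $i$ one level for each category $k$ with $\sigma(k)=i$, in the order of the schedule, followed by the blocks. The geounits of the level for $k$ are the nonempty intersections of one OSE from each category in $J(k)$. These levels are nested. Assign the proportion $1/(t+1)$ to each of these $t$ levels and to the blocks of the first spine. The OSEs of category $k$ are disjoint unions of geounits of its level, and together they use each of these $n(J(k))$ geounits once. This gives both bounds.

For the second claim, put $C_j=\min\{V_j,D_j\}$ and number the categories so that $C_1\leq\dots\leq C_t$. Apply Lemma \ref{mark} to $\{j\}$, using its first part if $C_j=D_j$ and its second part with $r=1/(2s)$ otherwise. We obtain a sketch with error $1/2$ and size at most $4s^2C_j$. The third part of that lemma gives $4s^2C_j\geq1$. Let $M_{i,j}$ be the marked set of this sketch in spine $i$. Let $\bs f_{i,j}(x)$ be the vector that it assigns to block $x$ through spine $i$.

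Choose one block from each piece. Since the geography is fully crossed, the labels identify these blocks with $X=\prod_j[m_j]$. Let $\mathcal P_{i,k}$ group them by their lowest ancestor in the set consisting of $M_{i,1}\cup\dots\cup M_{i,k}$ and the root of spine $i$. This ancestor determines the lowest ancestor in every subset that contains the root. Hence $\mathcal P_{i,k+1}$ refines $\mathcal P_{i,k}$, and $\bs f_{i,k}$ is constant on the cells of $\mathcal P_{i,k}$. Moreover,
\[
|\mathcal P_{i,k}|\leq1+4s^2(C_1+\dots+C_k)\leq8s^2t\,C_k.
\]
Lemma \ref{sieve} now supplies $\sigma$, and the ordering $1\preceq\dots\preceq t$ completes the schedule.
\end{proof}

The heuristic of \cite{spines} compares spines through their sorted lists of OSEDs. For fully crossed categories of equal size, one design has the optimal order in every position of the sorted list of category averages.

\begin{corollary}\label{equal}
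Suppose the geography is fully crossed and each category has $m$ OSEs. In every design with $s$ spines, the $k$th smallest of the averages $V_j/m$ is $\Omega(m^{\lceil k/s\rceil-1})$, and the same holds for the averages $D_j/m$. A single design attains these orders for all $k$. In particular, the optimal mean and the optimal maximum over all OSEs, of either variance or OSED, are $\Theta(m^{\lceil t/s\rceil-1})$.
\end{corollary}

\begin{proof}
Among any $k$ categories, a schedule puts at least $\lceil k/s\rceil$ on one spine. The last of these has $T_j\geq m^{\lceil k/s\rceil}$, which gives the lower bound. For the upper bound, assign the categories to the spines in rotation. Each OSE of the $k$th category is then a union of $m^{\lceil k/s\rceil-1}$ geounits of its level.
\end{proof}

\subsubsection*{Remark 1}
The lower bound uses only that the PLB proportions sum to at most one along each path of each spine. It remains true if every spine receives the entire budget.

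\subsubsection*{Remark 2}
Requiring contiguous OSEs does not remove the worst case. Choose $\prod_jm_j$ interior points of a square, indexed by tuples of labels. For category $j$, cut the square into $m_j$ strips. Pull the strips back under a piecewise linear homeomorphism that carries each chosen point into the strip named by its $j$th label. The resulting geography is fully crossed, and each OSE is a connected polygon.

\subsection{Additive Bases of Discrete Spheres}

The exact form of Lemma \ref{sieve} gives the result on additive bases described in the introduction.

\begin{corollary}\label{sphere}
Let $\mathbb F$ be any field.
\begin{enumerate}
\item Suppose $B_1+\dots+B_s\subseteq\mathbb F^{m_1+\dots+m_t}$ contains $(\bs e_{x_1},\dots,\bs e_{x_t})$ for every $x\in\prod_j[m_j]$. Then there is a map $\sigma:[t]\to[s]$ with $|B_i|\geq(3s)^{-t}\prod_{j:\sigma(j)=i}m_j$ for every $i$.
\item For $d\geq t$, the smallest $B\subseteq\mathbb F^d$ such that every $0/1$ vector of weight $t$ is a sum of $s$ elements of $B$ has size $\Theta(d^{\lceil t/s\rceil})$.
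\end{enumerate}
\end{corollary}

\begin{proof}
Fix a decomposition for each $x$. For every $j$, let $\mathcal P_{i,j}$ group the points by their $i$th summand, and let $\bs f_{i,j}(x)$ be the $j$th group of coordinates of that summand. Apply Lemma \ref{sieve}, and use its bound at the last index assigned to each $i$. If no index is assigned to $i$, the claim for $i$ is trivial.

For the second claim, apply the first with $B_i=B$ and $m_j=\lfloor d/t\rfloor$, after projecting away the unused coordinates. The $0/1$ vectors of weight at most $\lceil t/s\rceil$ give the matching upper bound.
\end{proof}

\section{The Value of Subtraction on Arbitrary Geographies}\label{subtraction}

The optimal designs of Section \ref{frontier} only add geounits. This section asks whether addition suffices when many combinations of OSEs do not occur.

\subsection{Designs Without Subtraction}

On a general geography, the best division of categories among spines may vary from block to block. Let $K(x)$ be the set of the $t$ OSEs that contain block $x$.

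\begin{definition}
An $s$-cover is a family of sets of OSEs such that every $K(x)$ is a disjoint union of at most $s$ members. The least size of an $s$-cover is denoted by $\beta_s$.
\end{definition}

Each member stands for the intersection of its OSEs, and $\beta_1=n$. The next lemma shows that $\beta_s$ is, up to constants, the best total OSED or variance available with nonnegative weights.

\begin{lemma}\label{monotone}
Every geography has a design with $s$ spines and $0/1$ representations whose total $\ell_1$ norm is at most $st\beta_s$ and whose total variance is at most $(s+1)^pst\beta_s$. Conversely, suppose nonnegative representations of all categories on $s$ spines have total $\ell_1$ norm or total variance at most $C$. Then $\beta_s\leq2^ts^2C$.
\end{lemma}

\begin{proof}
Take a smallest cover and fix an ordered decomposition of each $K(x)$. Give spine $i$ one level above the blocks, which groups them by the $i$th member of their decomposition. Blocks with fewer than $i$ members are attached to the root. Give each new geounit the proportion $1/(s+1)$, and weight one for each OSE in its member. There are at most $s\beta_s$ such geounits, each with at most $t$ nonzero weights.

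For the converse, nonnegativity and (\ref{rep}) imply that a geounit has weight zero for an OSE $O$ unless it is contained in $O$. Call a pair $(u,O)$ \textit{selected} if $u$ is contained in $O$, its parent is not, and the weights for $O$ sum to at least $1/s$ along some path from $u$ to a leaf. Such a path contributes at least $1/s$ to the $\ell_1$ norm. As in (\ref{cs}), it contributes at least $1/s^2$ to the variance. Different pairs use different terms, so at most $s^2C$ pairs are selected.

Let $K_i(x)\subseteq K(x)$ consist of the OSEs selected together with an ancestor of $x$ in spine $i$. By (\ref{rep}), the sets $K_1(x),\dots,K_s(x)$ have union $K(x)$. A nonempty $K_i(x)$ is determined by the lowest such ancestor, so there are at most $s^2C$ of these sets in all. Their subsets form an $s$-cover.
\end{proof}

\subsection{Lower Bounds for One and Two Spines}

The bound for one spine is elementary. The bound for two uses the ball-growing decomposition of Awerbuch \cite{awerbuch}. It is related to the exponential lower bound for linear locally decodable codes with two queries \cite{gkst}, where two vectors combine to a single basis vector.

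\begin{theorem}\label{general}
Consider any geography with $t$ categories and $n$ pieces.
\begin{enumerate}
\item Every design with one spine has $D_J\geq n(J)-1$ and $V_J\geq(n(J)-1)/2$ for every nonempty $J\subseteq[t]$.
\item If $t\geq2$ and $R=\lfloor\log_2n\rfloor+2$, then every design with two spines has
\[
\min\{D,\ 16(R+1)^2V\}\geq\frac{\beta_2}{6t\,(1+tR)^{t-2}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $s=1$, and take a sketch of $J$ with error less than $1/\sqrt2$. Distinct values of $\bs\phi_J$ are at distance at least $\sqrt2$, so $\pi_1(x)$ determines $\bs\phi_J(x)$. The sketch therefore has size at least $n(J)-1$. The first claim follows from Lemma \ref{mark} on letting $r$ increase to $1/\sqrt2$.

Now suppose $s=2$. Lemma \ref{mark}, with $r=1/(4R+4)$, gives a sketch of $[t]$ with error $1/(2R+2)$. Its size $S$ satisfies $1\leq S\leq\min\{D,16(R+1)^2V\}$. Choose one block $x$ from each piece and regard it as an edge joining $\pi_1(x)$ to $\pi_2(x)$. These edges form a bipartite multigraph with $N\leq\min\{2n,3S\}$ vertices.

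We cover this graph by shallow trees. While vertices remain, choose one as a center, and let $B(\ell)$ be its ball of radius $\ell$ in the remaining graph. Take the least $\ell\geq0$ with $|B(\ell+1)|\leq2|B(\ell)|$. Record a breadth-first tree on $B(\ell+1)$, and delete $B(\ell)$. Since $2^\ell\leq|B(\ell)|\leq2n$, the tree has depth at most $R$. The recorded trees have at most $2N$ vertices in total. Each edge has both ends in the tree recorded when the first of its ends is deleted.

For a vertex $u$ of a recorded tree, let $\Lambda(u)$ be the union of the sets $K(y)$ over the edges $y$ of the tree path from the center to $u$. Thus $|\Lambda(u)|\leq tR$. We claim that an edge $x$ with both ends $u,v$ in this tree satisfies
\begin{equation}\label{lists}
K(x)\subseteq\Lambda(u)\cup\Lambda(v).
\end{equation}
The two tree paths and $x$ form a closed walk of length at most $2R+1$, and this length is even. Consider the alternating sum of $\bs\phi(y)$ over the edges $y$ of the walk. If each $\bs\phi(y)$ is replaced by the sum of $\bs f$ at the two ends of $y$, the alternating sum telescopes to zero. The original sum is therefore an integer vector of norm at most $(2R+1)/(2R+2)$, so it is zero. Each coordinate of $\bs\phi(x)$ that equals one must then be cancelled by an edge of one of the two paths. This proves (\ref{lists}).

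By (\ref{lists}), we can split $K(x)$ into two nonempty parts, each contained in $\Lambda(u)$ or in $\Lambda(v)$. (If one list contains all of $K(x)$, any split will do.) Hence the nonempty subsets of size at most $t-1$ of the lists $\Lambda(u)$, over all recorded trees, form a $2$-cover.

To count its members, charge each one to a tree vertex $u$ of least depth whose list contains it. This vertex is not a center, because centers have empty lists. The member includes one of the $t$ OSEs of the edge from $u$ to its parent, and at most $t-2$ other elements of $\Lambda(u)$. Each tree vertex is thus charged at most $t(1+tR)^{t-2}$ times, and
\[
\beta_2\leq2Nt(1+tR)^{t-2}\leq6St(1+tR)^{t-2}.\qedhere
\]
\end{proof}

\subsubsection*{Remark 3}
For one spine, the first claim determines the frontier of every geography up to constants. Given a design, number the categories so that $V_1\leq\dots\leq V_t$. Then $n([k])\leq4kV_k$. The nested intersections of Theorem \ref{schedule}(1) therefore come within a factor $4t(t+1)^p$ of that design in every category at once. The same argument applies to OSED.

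\subsection{Geographies on Which Subtraction Helps}

Our first example shows that the exponent $t-2$ in Theorem \ref{general} cannot be lowered. Our second embeds the decoding identity of Efremenko's locally decodable codes \cite{efremenko} in a geography. It relies on the following theorem of Grolmusz, in the form used by Efremenko.

\begin{lemma}[\cite{grolmusz,efremenko}]\label{mv}
There is a constant $c>0$ such that, for all sufficiently large $h$, there are $w\geq\exp(c(\log h)^2/\log\log h)$ vectors $\bs v_1,\dots,\bs v_w\in\zz_6^h$ with $\langle\bs v_a,\bs v_a\rangle=0$ for all $a$ and $\langle\bs v_a,\bs v_b\rangle\in\{1,3,4\}$ for all $a\neq b$.
\end{lemma}

\begin{theorem}\label{examples}
Each of the following holds for geographies with arbitrarily large numbers $n$ of pieces.
\begin{enumerate}
\item For each $t\geq3$, there is a geography with $t$ categories and a design with two spines such that
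\[
\beta_2/\max\{V,D\}=\Omega\big((\log n/\log\log n)^{t-2}\big).
\]
\item For each $s\geq4$, there is a geography with $2s+1$ categories and a design with $s$ spines such that
\[
\beta_s/V\geq\exp\big(\Omega((\log\log n)^2/\log\log\log n)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Say that a set of OSEs \textit{matches} a block $x$ if it is a subset of $K(x)$. In both examples each block is a separate piece. We bound $\beta_s$ from below by showing that every decomposition of every $K(x)$ has a part that matches few blocks.

For the first claim, let $d\geq8$ and put
\[
k=t-2,\qquad m=d^k,\qquad H=(m/d)^k=m^{k-1},\qquad N=m^{kd}.
\]
A block is a triple $(Z,\bs q,y)$, where $Z\in[m]^{k\times d}$, $\bs q\in[d]^k$ and $y\in[H]$. There are $n=Nm^k$ blocks. Let $Z^{\bs q}$ be $Z$ with the $k$ entries $Z[j,q_j]$ erased. The labels of the block are
\[
(q_j,Z[j,q_j])\ \text{ in category }j\leq k,\qquad Z\ \text{ in category }k+1,\qquad(\bs q,Z^{\bs q},y)\ \text{ in category }k+2.
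\]
Each of the last two categories has exactly $N$ OSEs.

The first spine reveals the entries of $Z$ one level at a time, so its last level above the blocks is category $k+1$. The second spine first splits by $\bs q$. It then reveals the entries of $Z^{\bs q}$ one level at a time, and then splits by $y$ to reach category $k+2$. Consider a geounit at which $Z[j,b]=a$ is revealed. For the OSE $(b,a)$ of category $j$, give it weight $+1$ if it is in the first spine and $-1$ if it is in the second. At any block, the weights of the unerased entries cancel, leaving $\bs e_{(q_j,Z[j,q_j])}$. This represents the first $k$ categories. The last two are represented by their own levels.

In either spine, a revealing level with $\ell$ revealing levels below it has at most $N/m^\ell$ geounits. Give that level the proportion $2^{-\ell}/8$, and give the level of category $k+2$ the proportion $1/8$. The proportions sum to at most $5/8$ at each block. Since $m\geq8$,
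\[
D\leq2N+2N\sum_{\ell\geq0}m^{-\ell}\leq5N,\qquad V\leq64\Big(2N+2N\sum_{\ell\geq0}(4/m)^\ell\Big)\leq384N.
\]

Now split some $K(x)$ into at most two parts, and look at the part containing the OSE of category $k+2$. If it also involves category $k+1$, it matches one block. If it involves a category $j\leq k$, it leaves at most $k-1$ entries of $Z$ undetermined, so it matches at most $m^{k-1}$ blocks. Otherwise the other part involves all remaining categories. That part determines $Z$ and $\bs q$, so it matches $H=m^{k-1}$ blocks. Thus, in any $2$-cover, each block is matched by a member that matches at most $m^{k-1}$ blocks, and
\[
\beta_2\geq n/m^{k-1}=Nd^k.
\]
Since $\log n=k^2(d+1)\log d$, we have $d=\Theta(\log n/\log\log n)$. The first claim follows.

For the second claim, take the vectors of Lemma \ref{mv} and a primitive complex sixth root of unity $\omega$. Let $Q(\xi)=\sum_{i=1}^sc_i\xi^i$ be the scalar multiple of $\xi(\xi-\omega)(\xi-\omega^3)(\xi-\omega^4)$ with $Q(1)=1$, so that $c_i=0$ for $i>4$. For $\bs z\in\zz_6^h$ and $\theta\in\zz_6$, define $\bs\psi_i(\bs z,\theta)\in\rr^w$ by
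\[
\bs\psi_i(\bs z,\theta)[b]=\operatorname{Re}\big(c_i\,\omega^{\langle\bs z,\bs v_b\rangle-\theta}\big).
\]
Its entries are bounded by an absolute constant. For every $a\in[w]$,
\begin{equation}\label{decode}
\sum_{i=1}^s\bs\psi_i\big(\bs z+i\bs v_a,\ \langle\bs z,\bs v_a\rangle\big)=\bs e_a.
\end{equation}
Indeed, coordinate $b$ of the left side is the real part of $\omega^{\langle\bs z,\bs v_b-\bs v_a\rangle}Q(\omega^{\langle\bs v_a,\bs v_b\rangle})$, which is one if $b=a$ and zero otherwise.

A block is a sequence of $s+1$ triples $(a_j,\bs z_j,y_j)\in[w]\times\zz_6^h\times\zz_{sw}$. With $N=(6^hsw)^{s+1}$, there are $n=Nw^{s+1}$ blocks. The label in category $j\leq s+1$ is $a_j$. We call the other $s$ categories \textit{tags}. The $i$th tag has the label
\[
\big(\bs z_j+i\bs v_{a_j},\ \langle\bs z_j,\bs v_{a_j}\rangle,\ y_j+ia_j\big)_{j=1}^{s+1},
\]
which takes at most $6^{s+1}N$ values.

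Give spine $i$ one level above the blocks, formed by the OSEs of tag $i$, with proportion $1/(s+1)$. Each tag is represented by its own level. For category $j\leq s+1$, weight each geounit of this level by $\bs\psi_i$, evaluated at the first two entries of the $j$th triple in its label. This is a representation by (\ref{decode}). Hence $V=O(Nw)$.

One tag and the values $a_1,\dots,a_{s+1}$ determine the block. Two tags $i>i'$ determine $(i-i')a_j$ modulo $sw$. Since $0<(i-i')a_j<sw$, they determine every $a_j$, and hence the block. Now split some $K(x)$ into at most $s$ parts. A part with two tags matches one block. If there is no such part, there are exactly $s$ parts with one tag each. One of them also fixes two of the values $a_1,\dots,a_{s+1}$, so it matches at most $w^{s-1}$ blocks. Therefore
\[
\beta_s\geq n/w^{s-1}=Nw^2,
\]
and $\beta_s/V=\Omega(w)$. The vectors $\bs v_a$ are distinct, so $w\leq6^h$ and $\log n=\Theta(h)$. The bound on $w$ in Lemma \ref{mv} completes the proof.
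\end{proof}

\subsubsection*{Remark 4}
In the second example the measured geounits are themselves OSEs. By Lemma \ref{monotone}, the gain over $\beta_s$ is due to the negative weights that least squares may use. The example does not say that intersections are poor geounits when least squares is applied to them.

\section{Consequences for the 2020 Spine Settings}\label{settings}

The 2020 redistricting persons spine grouped blocks by their tract and by four categories of OSEs \cite[Section 6]{spines}. Counting tracts as a category gives $t=5$. If a state has $n$ pieces, a level made of the pieces has total OSED at most $5n$. By Theorem \ref{general}, every spine has total OSED at least $n-1$, and total variance at least $(n-1)/(2\rho)$ under Gaussian noise. For these totals, a better search over single spines can thus gain only a constant factor. This comparison leaves out the fanout limits of \cite{spines}, which may split a piece into several geounits.

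Additional spines can gain more. Table \ref{orders} gives the optimal orders from Corollary \ref{equal} for four fully crossed categories. A second spine lowers the worst average variance by a factor of order $m^2$, while a third lowers it by at most a constant factor.

\begin{table}[ht]
\caption{Optimal order of the average variance or OSED in each of four fully crossed categories with $m$ OSEs, from most to least accurate.}\label{orders}
\begin{tabular}{ccccc}
\hline
Spines & First & Second & Third & Fourth\\
\hline
1 & $1$ & $m$ & $m^2$ & $m^3$\\
2 & $1$ & $1$ & $m$ & $m$\\
3 & $1$ & $1$ & $1$ & $m$\\
4 & $1$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

The table describes worst-case growth and is not a numerical prediction. Actual census categories are far from fully crossed, and the constant in Theorem \ref{schedule}(2) decays exponentially in $t$.

Three questions remain open here. For two spines, the exponent of $\log n$ in the largest variance saving lies between $t-2$ and $t$. For three spines, we do not know whether the saving is bounded by a power of $\log n$. Finally, we do not know whether the variance bound in Theorem \ref{schedule}(2) extends to nonlinear estimators that use integrality and nonnegativity.

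\end{document}
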